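# Residual-Corrected Collisions: Near-Optimal Equivalence Testing with Pair-Conditional Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of testing whether two unknown distributions on $N$ points are equal or $\varepsilon$-far in total variation, when the tester may draw samples and may condition on any pair of points. The best known bounds were $\widetilde O(\log^6N/\varepsilon^{21})$ and $\widetilde\Omega(\sqrt{\log N}/\varepsilon^2)$ queries. We show that for $\varepsilon\ge 1/N$ the query complexity is
$$\frac{(\log N)^{2/3}}{\varepsilon^{4/3}}+\frac{(\log N)^{1/2}}{\varepsilon^{2}}$$
up to a factor polynomial in $\log\log N$. The tester treats samples of similar probability as collisions, and corrects the resulting bias with squared residuals of pairwise comparisons. The lower bound follows from an exact simulation of pair queries by ordinary samples on a domain of size $\Theta(\log N/\log\log N)$. The same tools show that identity testing takes $\Theta(\varepsilon^{-2}\sqrt{\log N/\log\log N})$ queries, and that estimating the total variation distance takes $\widetilde\Theta(\varepsilon^{-2}\log N)$ queries.

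## 1 Introduction

Deciding whether two generative models define the same distribution is a basic task in model validation. From samples alone it requires $\Omega(N^{2/3})$ observations on a domain of size $N$ (Chan et al., 2014), which is prohibitive when the outputs are long strings. Conditional sampling (Chakraborty et al., 2016; Canonne et al., 2015) removes this barrier by letting the tester restrict a distribution to a set of its choice.

Conditioning on an arbitrary set is a strong ability, so Canonne et al. (2015) also introduced the *pair-conditional model*, in which the set is either the whole domain or a pair. A query to $P$ on $\{x,y\}$ returns $x$ with probability $P(x)/(P(x)+P(y))$. This is a Bradley–Terry comparison with scores $\ln P$. Such queries have been used to test samplers in practice (Meel et al., 2020).

Given this access to two unknown distributions $P$ and $Q$ on $[N]$, the *equivalence testing* problem is to decide, with probability at least $2/3$, between
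$$\mathrm H_0:\ P=Q\qquad\text{and}\qquad \mathrm H_1:\ \mathrm{TV}(P,Q)\ge\varepsilon. \tag{1}$$
Canonne et al. (2015) gave a tester with $\widetilde O(\log^6N/\varepsilon^{21})$ queries. For *identity testing*, where $P$ is known, Narayanan (2021) determined the complexity to be $\widetilde\Theta(\sqrt{\log N}/\varepsilon^2)$. To our knowledge, these have remained the best upper and lower bounds for (1). They leave open the exponents of both $\log N$ and $\varepsilon$, and even whether equivalence is harder than identity.

Identity testers group points into $O(\log(N/\varepsilon))$ buckets of similar probability. They test the bucket masses with samples and the inside of each bucket with pair queries. Two obstacles arise when $P$ is unknown.

1. The tester cannot afford to discover all the buckets, since that alone takes about $\log N$ samples. It must detect collisions in buckets that it has sampled only twice.
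2. Noisy comparisons reveal only that two samples have roughly the same probability. This relation is not transitive, so the expectation of the usual collision statistic is no longer a sum of squares, and its signal can cancel.

We handle both obstacles with one correction. Let $d=(P-Q)/(P+Q)$. Recording which distribution produced two samples $x$ and $y$ gives an unbiased estimate of $d(x)d(y)$. When $x$ and $y$ have similar probability, the difference between comparing them under $P$ and under $Q$ controls $d(x)-d(y)$. Adding a squared comparison residual therefore turns the product $2d(x)d(y)$, which may be negative, into a quantity that is at least $d(x)^2+d(y)^2$. Every approximate collision then contributes a nonnegative signal, and no consistent bucketing is needed.

### 1.1 Contributions of this work

- **A near-optimal equivalence tester.** With $K\asymp\log(N/\varepsilon)$, our tester makes $O\big((K^{2/3}\varepsilon^{-4/3}+K^{1/2}\varepsilon^{-2})\log^2K\big)$ queries. This lowers the exponent of $\log N$ from $6$ to $2/3$, and that of $1/\varepsilon$ from $21$ to $2$.

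- **A matching lower bound by exact simulation.** Earlier lower bounds analyze specific hard instances of identity testing. We give a black-box transfer of sampling lower bounds from a domain of size $\Theta(\log N/\log\log N)$, for every $\varepsilon$. It shows that both terms above are needed, and that equivalence is polynomially harder than identity.

- **Identity testing up to constant factors.** We remove the logarithmic gaps in the bounds of Narayanan (2021). In particular, the lower bound of Canonne et al. (2015) for constant $\varepsilon$ is tight.

- **Distance estimation.** For pair queries, the distance estimators that we know of concern the distance to the uniform distribution. We determine the complexity for two arbitrary unknown distributions, up to factors polynomial in $\log(K/\varepsilon)$.

### 1.2 Related literature

Our work belongs to distribution testing; see Canonne (2020) for a survey. With pair queries, Canonne et al. (2015) proved bounds of $\widetilde O(\log^4N/\varepsilon^4)$ and $\Omega(\sqrt{\log N/\log\log N})$ for identity testing. Narayanan (2021) improved both, and estimated the distance to uniformity with $\widetilde O(\varepsilon^{-2})$ queries.

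When arbitrary sets may be queried and $\varepsilon$ is constant, equivalence testing takes $\widetilde\Theta(\log\log N)$ adaptive queries (Falahatgar et al., 2015; Acharya et al., 2018; Chakraborty et al., 2024) and $\widetilde\Theta(\log N)$ non-adaptive queries (Kamath, 2026). Those testers condition on large sets and do not apply here.

Several of our ingredients are classical:

- Bucketing by probability goes back to Batu et al. (2001), and representative points appear in the equivalence tester of Canonne et al. (2015).
- Our search routine is a simple form of noisy binary search (Feige et al., 1994).
- Products of labels of adjacent samples underlie the runs test of Wald and Wolfowitz (1940) and the tester of Diakonikolas et al. (2015).
- We use Levin's work investment strategy (see Goldreich, 2017) and multilevel Monte Carlo (Giles, 2008).
- Our lower bound combines the geometrically growing blocks of Canonne et al. (2015) and Narayanan (2021) with a Bernoulli race (Dughmi et al., 2017).

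**Paper Organization.** Section 2 sets up the model. Section 3 constructs the tester, and Section 4 gives its guarantee and the lower bound. Section 5 treats identity testing and distance estimation. The proofs are in the Supplementary Material.

## 2 Testing with Pair-Conditional Samples

### 2.1 Model and notation

A query to a distribution $D$ on $[N]$ either draws a sample from $D$, or names a pair $(x,y)$ and reports that $x$ wins with probability
$$D_{xy}=\frac{D(x)}{D(x)+D(y)}.$$
Queries may be adaptive, and each uses fresh randomness. Following Chakraborty et al. (2016), we set $D_{xy}=1/2$ if $D(x)=D(y)=0$. Our lower bounds use only distributions of full support.

Write $\sigma(t)=1/(1+e^{-t})$ and $\ell_D(x,y)=\sigma^{-1}(D_{xy})\in[-\infty,\infty]$. Thus $\ell_D(x,y)=\ln D(x)-\ln D(y)$, except that it is $0$ when both masses vanish. We call $x$ and $y$ *$w$-close under $D$* if $|\ell_D(x,y)|\le w$. Define
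$$M=\frac{P+Q}{2},\qquad d(x)=\frac{P(x)-Q(x)}{P(x)+Q(x)},\qquad \Delta(x,y)=P_{xy}-Q_{xy},$$
with $d(x)=-1$ if $M(x)=0$. Then $\mathrm{TV}(P,Q)=\mathbb E_{x\sim M}|d(x)|$.

A *labeled sample* $(x,s)$ is drawn by choosing $s\in\{\pm1\}$ uniformly, and then drawing $x$ from $P$ if $s=1$ and from $Q$ otherwise. It satisfies $x\sim M$ and $\mathbb E[s\mid x]=d(x)$.

Throughout, $N\ge N_0$ and $0<\varepsilon\le\varepsilon_0$ for suitable absolute constants $N_0$ and $\varepsilon_0$. We put
$$K=\lceil\ln(2N/\varepsilon)\rceil,\qquad \kappa=\frac{\ln N}{\ln\ln N},\qquad T(k,\varepsilon)=\frac{k^{2/3}}{\varepsilon^{4/3}}+\frac{k^{1/2}}{\varepsilon^2}.$$

We use three published results about ordinary samples from distributions on $[k]$. Their success probability $2/3$ can be raised to $0.99$ by a constant number of repetitions.

- **(F1)** Equivalence testing at distance $\varepsilon$ has sample complexity $\Theta(T(k,\varepsilon))$ (Chan et al., 2014).
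- **(F2)** Identity to a known $p$ can be tested at distance $\varepsilon$ with $O(\|p\|_{2/3}/\varepsilon^2)$ samples, where $\|p\|_{2/3}=(\sum_jp_j^{2/3})^{3/2}$ (Valiant and Valiant, 2017). For uniform $p$, $\Omega(\sqrt k/\varepsilon^2)$ samples are necessary (Paninski, 2008).
- **(F3)** For an absolute constant $c\in(0,1)$, distinguishing distance at most $c\varepsilon$ from distance at least $\varepsilon$ to a known distribution requires $\Omega(k/(\varepsilon^2\log k))$ samples in the worst case (Canonne et al., 2022).

### 2.2 Pivot lists

We use three subroutines, each run under a specified distribution $D$.

**Compare.** For $w\in\{1,3,5\}$, let $\theta_w=(\sigma(w)+\sigma(w+1))/2$. With error parameter $\delta$, $\mathsf{Compare}_w(x,v)$ makes $O(\log(1/\delta))$ queries on $(x,v)$. It answers *above* if the winning frequency of $x$ exceeds $\theta_w$, *below* if it is less than $1-\theta_w$, and *near* otherwise. By Hoeffding's inequality, with probability at least $1-\delta$ the call is *correct*, meaning that
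$$\text{above}\Rightarrow\ell_D(x,v)>w,\qquad \text{below}\Rightarrow\ell_D(x,v)<-w,\qquad \text{near}\Rightarrow|\ell_D(x,v)|\le w+1.$$

**Locate.** A *pivot list* is a sequence $v_1,\dots,v_r$ with $\ell_D(v_{i+1},v_i)>1$ for all $i$. $\mathsf{Locate}_w(x)$ runs binary search on the list using $\mathsf{Compare}_w$. It returns the first pivot reported near, or $\bot$ if there is none. It makes at most $\lceil\log_2(r+1)\rceil$ calls.

**Cluster.** $\mathsf{Cluster}$ processes a sequence of points, starting from the empty list. If $\mathsf{Locate}_1(x)$ returns a pivot, then $x$ joins the cluster of that pivot. Otherwise $x$ starts its own cluster and is inserted as a pivot where the search ended.

**Lemma 1.** *Suppose that all calls to $\mathsf{Compare}$ are correct.*

*(i) On a pivot list, a pivot returned by $\mathsf{Locate}_w(x)$ is $(w+1)$-close to $x$. If $\bot$ is returned, no pivot is $w$-close to $x$.*

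*(ii) $\mathsf{Cluster}$ produces a pivot list, and every point is $2$-close to its pivot.*

The proof is in Section S1.

## 3 The Residual-Corrected Tester

The tester has two parts. The first detects discrepancy on probability scales that are rarely sampled. The second handles the scales that are sampled often enough to receive a pivot. Both use
$$m=\lceil C_0K^{2/3}\varepsilon^{-4/3}\rceil,$$
where $C_0$ is a sufficiently large absolute constant.

### 3.1 The corrected collision statistic

**Proposition 1 (Residuals control differences of $d$).** *Let $\Lambda_w=2(1+e^w)$. If $x$ and $y$ are $w$-close under $P$, then $|d(x)-d(y)|\le\Lambda_w|\Delta(x,y)|$. Consequently,*
$$2d(x)d(y)+\Lambda_w^2\,\Delta(x,y)^2\ \ge\ d(x)^2+d(y)^2. \tag{2}$$

No closeness under $Q$ is assumed. The left side of (2) vanishes when $P=Q$, and it has a bounded unbiased estimator that uses two labels and four pair queries.

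> **Algorithm 1 (Corrected collision test).** Every call to $\mathsf{Compare}$ is under $P$, with error $m^{-3}$.
>
> 1. Draw $n\sim\mathrm{Poisson}(m)$, and accept if $n>2m$. Otherwise draw labeled samples $(x_i,s_i)$, $i\le n$.
> 2. Run $\mathsf{Cluster}$ on $x_1,\dots,x_n$. Order the samples by the position of their pivots, breaking ties by index.
> 3. Let $E$ consist of the consecutive pairs $(i,j)$ in this order for which $\mathsf{Compare}_5(x_i,x_j)$ answers near.
> 4. For $(i,j)\in E$, query $(x_i,x_j)$ once under $P$ and once under $Q$. Let $\widehat\Delta_{ij}$ be the indicator that $x_i$ wins the first query minus the indicator that it wins the second. Let $\widehat\Delta'_{ij}$ be an independent copy.
> 5. With $b=2+\Lambda_6^2$ and $\tau=25b\sqrt m$, reject if and only if
> $$Z=\sum_{(i,j)\in E}\Big(2s_is_j+\Lambda_6^2\,\widehat\Delta_{ij}\widehat\Delta'_{ij}\Big)\ \ge\ \tau.$$

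Steps 2 and 3 do not use the labels. Hence the labels remain conditionally independent, however the pairs were chosen.

### 3.2 Coarsening through pivots

For a randomized map $H:[N]\to[N]\cup\{\bot\}$, write $HP$ for the law of $H(x)$ when $x\sim P$, and set $\Delta(x,\bot)=0$. The next proposition says that discrepancy carried to a nearby point either survives the map or appears in the residuals.

**Proposition 2 (Coarsening inequality).** *Let $x\sim M$. Let $G$ be the event that $H(x)\ne\bot$ and $H(x)$ is $w$-close to $x$ under $P$. Let $B$ be the event that $H(x)\neq\bot$ and $G$ fails. Then*
$$\mathbb E\big[|d(x)|\mathbb I_G\big]-\mathbb E\big[|d(x)|\mathbb I_B\big]\ \le\ \mathrm{TV}(HP,HQ)+2\Lambda_w\,\mathbb E|\Delta(x,H(x))|.$$

Mistakes of $H$ are weighted by $|d|$. A small constant error probability is therefore enough, however small $\varepsilon$ is. The last term can be tested directly.

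**Lemma 2 (Residual test).** *Suppose that independent copies of a random pair $(x,y)$ can be drawn, and let $\eta\in(0,1)$. There is a test using $O(\eta^{-2})$ draws and queries that accepts with probability at least $0.98$ if $\Delta(x,y)=0$ almost surely, and rejects with probability at least $0.98$ if $\mathbb E|\Delta(x,y)|\ge\eta$.*

> **Algorithm 2 (Pivot test).** Let $r_0=1+\lceil\ln(600Nm)\rceil$.
>
> 1. Draw $6m$ samples from $P$ and run $\mathsf{Cluster}$ under $P$, with error $m^{-3}$ per call. Accept if there are more than $r_0$ pivots.
> 2. Let $H(x)$ be the output of a fresh run of $\mathsf{Locate}_3(x)$ under $P$ on this list, with error $1/(100\lceil\log_2(r_0+1)\rceil)$ per call.
> 3. Test $HP$ against $HQ$ at distance $\varepsilon/40$ using (F1), with error probability $0.01$.
> 4. Run the residual test on $(x,H(x))$, $x\sim M$, with $\eta=\varepsilon/(80\Lambda_4)$.
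> 5. Reject if and only if Step 3 or Step 4 rejects.

Propositions 1 and 2 and Lemma 2 are proved in Section S1.

## 4 Theoretical Properties

Our tester runs Algorithms 1 and 2 and rejects if either of them rejects.

**Theorem 1 (Equivalence testing).** *The tester solves (1) with probability at least $0.9$, and makes $O(T(K,\varepsilon)\log^2K)$ queries in the worst case.*

The proof is in Section S2.

### 4.1 Lower bound and optimality

A comparison between points of very different probability carries little information. The next theorem gives an exact form of this fact.

**Theorem 2 (Exact simulation).** *Let $k\ge2$ and $N\ge(2k^2)^k$. There is an explicit map $p\mapsto P^p$ from distributions on $[k]$ to fully supported distributions on $[N]$ with the following properties.*

*(i) $\mathrm{TV}(P^p,P^q)=\mathrm{TV}(p,q)/2$ for all $p$ and $q$.*

*(ii) Any query to $P^p$ can be simulated exactly, without knowing $p$, from at most two samples of $p$ in expectation.*

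The largest admissible $k$ is $\Theta(\kappa)$, and the construction does not depend on $\varepsilon$.

**Corollary 1 (Lower bounds).** *In the pair-conditional model:*

*(a) Equivalence testing requires $\Omega(T(\kappa,\varepsilon))$ queries.*

*(b) Identity testing requires $\Omega(\sqrt\kappa/\varepsilon^2)$ queries.*

*(c) Estimating $\mathrm{TV}(P,Q)$ within $\varepsilon$ requires $\Omega(\kappa/(\varepsilon^2\log\kappa))$ queries, even if $P$ is known.*

Both results are proved in Section S3. When $\varepsilon\ge1/N$ we have $K\asymp\log N$. Theorem 1 and Corollary 1(a) then differ by a factor $O((\log\log N)^{8/3})$, uniformly in $\varepsilon$.

## 5 Applications to Identity Testing and Distance Estimation

### 5.1 Identity testing

If $P$ is known, the map $H$ costs no queries. We can then use buckets of width $w\asymp\log\log N$, because the residual test has enough budget to absorb the factor $\Lambda_w$.

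**Theorem 3 (Identity testing).** *The worst-case query complexity of testing identity to a known distribution on $[N]$ in the pair-conditional model is*
$$\Theta\left(\frac1{\varepsilon^2}\sqrt{\frac{\log N}{\log\log N}}\right).$$

No relation between $N$ and $\varepsilon$ is required. The proof is in Section S4.

### 5.2 Distance estimation

Let $f=\ln P-\ln Q$, so that $d=\tanh(f/2)$. Among points that are close under both distributions, comparisons determine $f$ up to an additive constant. The labels then determine that constant. This leads to the following result.

**Theorem 4 (Distance estimation).** *For unknown $P$ and $Q$, there is an algorithm that makes $O(K\varepsilon^{-2}\log^4(K/\varepsilon))$ queries and estimates $\mathrm{TV}(P,Q)$ within $\varepsilon$ with probability at least $0.9$.*

The algorithm and its analysis are in Section S5. By Corollary 1(c), the bound is optimal for $\varepsilon\ge1/N$ up to a factor polynomial in $\log(K/\varepsilon)$.

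## 6 Discussion

With ordinary samples, identity testing, equivalence testing and distance estimation have exponents $1/2$, $2/3$ and $1$ in the domain size. We have shown that pair queries keep these exponents and replace $N$ by $\log N$.

Two questions remain. First, only the identity bound is tight up to constants. For equivalence, the remaining $\log\log N$ factors come from the cost of searching and from the width of the buckets, and we do not know which of them are necessary. Second, our testers are adaptive, and it would be useful to know how many rounds are needed to attain these rates.

---

# Supplementary Material

Section S1 proves the supporting results of Sections 2 and 3. Sections S2 to S5 prove Theorems 1 to 4 in order.

## S1 Technical Proofs for Sections 2 and 3

### S1.1 Proof of Lemma 1

A returned pivot was reported near, so it is $(w+1)$-close to $x$.

A search that returns $\bot$ ends in a gap of the list. It has reported $x$ above the pivot just before the gap and below the pivot just after it, whenever these pivots exist. Masses increase along the list. Hence $\ell_D(x,v)>w$ for every pivot $v$ before the gap, and $\ell_D(x,v)<-w$ for every pivot after it. This proves (i).

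For $w=1$, the same inequalities show that inserting $x$ in the gap gives a pivot list. Part (ii) follows by induction. ∎

### S1.2 Proof of Proposition 1

Let $\alpha=P(x)+P(y)$ and $\beta=Q(x)+Q(y)$. If $\alpha=0$, then $d(x)=d(y)=-1$. Otherwise closeness implies $P(x),P(y)>0$, and if $\beta=0$ then $d(x)=d(y)=1$. The first claim holds in both cases.

Suppose now that $\alpha,\beta>0$, and write $u=P_{xy}$ and $v=Q_{xy}$. Direct computation gives
$$d(x)-d(y)=\frac{2\,[P(x)Q(y)-P(y)Q(x)]}{(P(x)+Q(x))(P(y)+Q(y))}.$$
The numerator equals $2\alpha\beta(u-v)$. The denominator is at least
$$P(x)Q(y)+P(y)Q(x)=\alpha\beta\,[u(1-v)+(1-u)v]\ge\alpha\beta\min\{u,1-u\}\ge\frac{\alpha\beta}{1+e^w}.$$
This proves the first claim. Inequality (2) follows from $d(x)^2+d(y)^2=2d(x)d(y)+(d(x)-d(y))^2$. ∎

### S1.3 Proof of Proposition 2

Let $g(v)=1$ if $d(v)\ge0$, let $g(v)=-1$ if $d(v)<0$, and let $g(\bot)=0$. Since $Md=(P-Q)/2$ and $|g|\le1$,
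$$\mathbb E[d(x)g(H(x))]=\tfrac12\big(\mathbb E_{HP}\,g-\mathbb E_{HQ}\,g\big)\le\mathrm{TV}(HP,HQ).$$

For any points $x$ and $v$,
$$d(x)g(v)\ge|d(x)|-2|d(x)-d(v)|.$$
Indeed, either $d(x)g(v)=|d(x)|$, or the signs disagree and $|d(x)|\le|d(x)-d(v)|$.

By Proposition 1, on $G$ we therefore have $d(x)g(H(x))\ge|d(x)|-2\Lambda_w|\Delta(x,H(x))|$. On $B$ the product is at least $-|d(x)|$, and when $H(x)=\bot$ it is zero. Taking expectations finishes the proof. ∎

### S1.4 Proof of Lemma 2

Let $t_l=2^{l-1}\eta$, and consider the levels $l\ge0$ with $t_l<1$. At level $l$, draw $15\cdot3^l$ pairs. Estimate $\Delta$ for each of them within $t_l/2$, with failure probability $6^{-l}/3000$. This takes $O((l+1)/t_l^2)$ queries per pair, and none if $y=\bot$. Reject if some estimate at some level $l$ exceeds $t_l/2$ in absolute value.

The total number of draws and queries is $O\big(\eta^{-2}\sum_l(l+1)(3/4)^l\big)=O(\eta^{-2})$. All estimates are accurate with probability at least $0.99$. In that case the test accepts if $\Delta=0$ almost surely.

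Suppose that $\mathbb E|\Delta|\ge\eta$. The pointwise bound $|\Delta|\le t_0+\sum_lt_l\,\mathbb I(|\Delta|>t_l)$ gives
$$\sum_l2^l\,\mathbb P(|\Delta|>t_l)\ge1.$$
Hence some level has $\mathbb P(|\Delta|>t_l)\ge3^{-l-1}$. With probability at least $1-e^{-5}>0.99$, that level draws a pair with $|\Delta|>t_l$. An accurate estimate for this pair causes rejection. ∎

## S2 Proof of Theorem 1

### S2.1 Query complexity

Algorithm 1 and Step 1 of Algorithm 2 make $O(m\log m)$ calls to $\mathsf{Compare}$, and $O(m\log^2m)$ queries in total. For large $C_0$, all these calls are correct with probability at least $0.99$.

If $\varepsilon\ge1/K$, then $\log m=O(\log K)$. If $\varepsilon<1/K$, then $K^{2/3}\le K^{1/2}\varepsilon^{-1/6}$, and so
$$m\log^2m=O\big(K^{1/2}\varepsilon^{-3/2}\log^2(1/\varepsilon)\big)=O(K^{1/2}\varepsilon^{-2}).$$
In both cases $m\log^2m=O(T(K,\varepsilon)\log^2K)$.

Since $r_0=O(K)$, one evaluation of $H$ costs $O(\log^2K)$ queries. By (F1) and Lemma 2, Steps 3 and 4 of Algorithm 2 use $O(T(K,\varepsilon))$ evaluations of $H$ and $O(T(K,\varepsilon))$ other queries.

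### S2.2 Conditional moments and the null hypothesis

In Algorithm 1, let $\mathcal F$ be generated by $n$, the points $x_i$, and the outcomes of Steps 2 and 3. Given $\mathcal F$, the labels are independent with means $d(x_i)$, and they are independent of the queries in Step 4. Therefore
$$\mathbb E[Z\mid\mathcal F]=\sum_{(i,j)\in E}\Big(2d(x_i)d(x_j)+\Lambda_6^2\,\Delta(x_i,x_j)^2\Big). \tag{S1}$$

The statistic $Z$ has at most $2m$ summands. Each is bounded by $b$ in absolute value, and is conditionally independent of all but at most two of the others. Thus $\mathrm{Var}(Z\mid\mathcal F)\le6mb^2$, and Chebyshev's inequality gives
$$\mathbb P\big(|Z-\mathbb E[Z\mid\mathcal F]|\ge\tau\ \big|\ \mathcal F\big)\le6/625<0.01. \tag{S2}$$

If $P=Q$, then (S1) vanishes, so Algorithm 1 rejects with probability at most $0.01$. In Algorithm 2, condition on the list from Step 1, whether or not it is correct. Then $H$ is a fixed randomized map, $HP=HQ$, and $\Delta\equiv0$. Hence Algorithm 2 rejects with probability at most $0.03$.

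### S2.3 The alternative hypothesis

Let $\varepsilon_*=\mathrm{TV}(P,Q)\ge\varepsilon$. For the analysis only, define for $j\in[K]$
$$S_j=\{x:\ e^{-j}<P(x)\le e^{-j+1},\ P(x)>Q(x)\},\qquad \varepsilon_j=\sum_{x\in S_j}M(x)d(x).$$

The sum of $M(x)d(x)$ over all $x$ with $P(x)>Q(x)$ is $\varepsilon_*/2$. Points with $P(x)\le e^{-K}$ contribute at most $Ne^{-K}/2\le\varepsilon/4$ to it. Hence $\sum_j\varepsilon_j\ge\varepsilon_*/4$.

Call $S_j$ *light* if $P(S_j)\le1/m$, and *heavy* otherwise. One of the following two cases holds.

**Case 1: the light sets have $\sum\varepsilon_j\ge\varepsilon_*/8$.** We show that Algorithm 1 rejects. Let $Y_j=0$ if fewer than two samples fall in $S_j$. Otherwise let $Y_j=d(x)^2$, where $x$ is the first sample that falls in $S_j$. We first claim that if $n\le2m$ and all calls are correct, then
$$\mathbb E[Z\mid\mathcal F]\ge Y:=\sum_{j\text{ light}}Y_j. \tag{S3}$$

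Every pair in $E$ is $6$-close. By (2) and (S1), $\mathbb E[Z\mid\mathcal F]$ is at least the sum of $d(x_i)^2$ over the samples that belong to a pair in $E$. It suffices to show that a sample $x\in S_j$ belongs to such a pair whenever another sample $y$ lies in $S_j$.

Let $z$ be the neighbor of $x$ in the order of Step 2, in the direction of $y$. By Lemma 1, the pivots of $x$ and $y$ are both $3$-close to $x$. The pivot of $z$ lies weakly between them in the list, so it is also $3$-close to $x$. Hence $z$ is $5$-close to $x$, and a correct call to $\mathsf{Compare}_5$ answers near. This proves (S3).

Next we bound $Y$, defined from all $n$ samples even when $n>2m$. By Poissonization, the variables $Y_j\in[0,1]$ are independent. For a nonempty light set, $\lambda_j=mM(S_j)\le mP(S_j)\le1$. The set therefore receives at least two samples with probability at least $e^{-\lambda_j}\lambda_j^2/2\ge\lambda_j^2/6$. Given this event, the first of them has law $M(\cdot\mid S_j)$. By Jensen's inequality,
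$$\mathbb EY_j\ge\frac{\lambda_j^2}{6}\left(\frac{\varepsilon_j}{M(S_j)}\right)^2=\frac{m^2\varepsilon_j^2}{6}.$$
By the Cauchy–Schwarz inequality, for large $C_0$,
$$\mathbb EY\ge\frac{m^2\varepsilon^2}{384K}\ge\frac{C_0^{3/2}\sqrt m}{384}\ge4\tau.$$

Since $\mathrm{Var}(Y)\le\mathbb EY$, we have $\mathbb P(Y<2\tau)\le4/\mathbb EY\le0.01$. Also $\mathbb P(n>2m)\le1/m\le0.01$. Combining these bounds with (S2), (S3) and the correctness of the calls, Algorithm 1 rejects with probability at least $0.96$.

**Case 2: the heavy sets have $\sum\varepsilon_j\ge\varepsilon_*/8$.** We show that Algorithm 2 rejects. Each of the following events concerning its first step has probability at least $0.99$.

1. All calls are correct.
2. Every sample has $P(x)\ge1/(600Nm)$. This follows from a union bound.
3. The heavy sets that contain a sample have $\sum\varepsilon_j\ge\varepsilon_*/16$. This follows from Markov's inequality, since each heavy set is missed with probability at most $e^{-6}$.

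Condition on an outcome of Step 1 in which all three hold. The values $\ln P(v)$ of the pivots are $1$-separated and lie in $[-\ln(600Nm),0]$. So there are at most $r_0$ pivots, and the algorithm continues.

Every point of a set $S_j$ that contains a sample is $1$-close to that sample, and hence $3$-close to a pivot. For each fixed $x$, all calls in an evaluation of $H(x)$ are correct with probability at least $0.99$. Take $w=4$ in Proposition 2. Lemma 1(i) gives
$$\mathbb E\big[|d(x)|\mathbb I_G\big]\ge0.99\cdot\frac{\varepsilon_*}{16},\qquad \mathbb E\big[|d(x)|\mathbb I_B\big]\le0.01\,\mathbb E|d(x)|=0.01\,\varepsilon_*.$$
The difference is at least $\varepsilon/20$. Therefore
$$\mathrm{TV}(HP,HQ)\ge\frac{\varepsilon}{40}\qquad\text{or}\qquad \mathbb E|\Delta(x,H(x))|\ge\frac{\varepsilon}{80\Lambda_4}.$$
Accordingly, Step 3 or Step 4 rejects with conditional probability at least $0.98$. Overall, Algorithm 2 rejects with probability at least $0.95$. ∎

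## S3 Proofs of Theorem 2 and Corollary 1

### S3.1 Proof of Theorem 2

Let $g=2k^2$. Partition $[N]$ into blocks $A_1,\dots,A_k$, where $|A_j|=g^{j-1}$ for $j<k$ and $A_k$ contains the remaining points. Since $N\ge g^k$, we have $|A_k|\ge g^{k-1}$. Define
$$P^p(x)=\frac{p_j+1/k}{2|A_j|}\qquad\text{for }x\in A_j.$$
Part (i) is immediate.

To sample from $P^p$, draw $j$ from $p$ or uniformly from $[k]$, with probability $1/2$ each, and output a uniform point of $A_j$. A query on two points of one block is a fair coin.

It remains to simulate a query on $x\in A_i$ and $y\in A_j$ with $i<j$. Put $\gamma=|A_i|/|A_j|\le1/(2k^2)$ and $h_a(z)=\mathbb I(z=a)+1/k$. With $z\sim p$, the probability that $y$ wins is
$$\frac{\gamma\,\mathbb Eh_j(z)}{\mathbb Eh_i(z)+\gamma\,\mathbb Eh_j(z)}. \tag{S4}$$
Define the known functions
$$U(z)=\frac{k\gamma\,h_j(z)}{2},\qquad W(z)=\frac{h_i(z)+\gamma h_j(z)}{2}.$$
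Since $1/k\le h_a\le3/2$, they satisfy $0\le U(z)\le\frac1{2k}\le W(z)\le1$.

The simulator returns $x$ immediately with probability $1-1/k$. Otherwise it repeats the following round, with a fresh $z\sim p$ and a fresh uniform $\xi\in[0,1]$:

- If $\xi\le U(z)$, return $y$.
- If $U(z)<\xi\le W(z)$, return $x$.
- If $\xi>W(z)$, start another round.

The simulator returns $y$ with probability $k^{-1}\mathbb EU/\mathbb EW$, which equals (S4). The expected number of samples is $k^{-1}/\mathbb EW\le2$. ∎

### S3.2 Proof of Corollary 1

Take the largest $k$ with $(2k^2)^k\le N$, so that $k=\Theta(\kappa)$. Suppose that an algorithm with $R$ queries solves one of the three problems. A constant number of repetitions raises its success probability to $0.9$.

Run it on $P^p$ and $P^q$ through the simulator. The expected number of samples is $O(R)$. Stop if ten times this bound is exceeded. By Markov's inequality, the success probability remains at least $0.8$.

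By Theorem 2(i), this solves the same problem on $[k]$ with parameter $2\varepsilon$, using $O(R)$ ordinary samples. If $p$ is known, so is $P^p$. Parts (a) and (b) follow from (F1) and (F2). For (c), an estimate within $2\varepsilon$ solves the problem in (F3) with parameter $5\varepsilon/(1-c)$. ∎

## S4 Proof of Theorem 3

The lower bound is Corollary 1(b). For the upper bound, let $P$ be known, so that queries to it can be simulated. Set $w=\max\{1,\frac15\ln\ln N\}$. Partition $[N]$ into the classes
$$I_j=\{x:\ e^{-jw}<P(x)\le e^{-(j-1)w}\}\quad(j\ge1),\qquad I_\infty=\{x:\ P(x)=0\}.$$
Let $H$ map each nonempty class to a fixed member of that class. Then $H(x)$ is always $w$-close to $x$, and Proposition 2 gives
$$\mathrm{TV}(P,Q)\le\mathrm{TV}(HP,HQ)+2\Lambda_w\,\mathbb E|\Delta(x,H(x))|.$$

Test $HQ$ against the known $HP$ at distance $\varepsilon/2$ using (F2). Also run the residual test on $(x,H(x))$, $x\sim M$, with $\eta=\varepsilon/(4\Lambda_w)$. Reject if either test rejects. By the last inequality, this is correct with probability at least $0.97$ under both hypotheses.

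The residual test costs $O(e^{2w}/\varepsilon^2)=O((\ln N)^{2/5}/\varepsilon^2)=O(\sqrt\kappa/\varepsilon^2)$ queries.

For the other test, let $J=\lceil(\ln N)/w\rceil=O(\kappa)$. Hölder's inequality gives $\sum_{j\le J}P(I_j)^{2/3}\le J^{1/3}$. For $j>J$ we have $P(I_j)\le Ne^{-(j-1)w}\le e^{-(j-1-J)}$, so the remaining terms sum to $O(1)$. Hence $\|HP\|_{2/3}=O(\sqrt\kappa)$, and (F2) gives the claimed cost. ∎

## S5 Proof of Theorem 4

### S5.1 A multilevel estimator

Consider points $y_1,\dots,y_h$ and a point $v$, all with positive mass under both $P$ and $Q$. Suppose that each $y_i$ is $4$-close to $v$ under $P$ and $2$-close to $v$ under $Q$. Put
$$\rho_i=\ell_P(y_i,v)-\ell_Q(y_i,v)=f(y_i)-f(v)\in[-6,6],$$
and let $\nu$ be the empirical distribution of $\rho_1,\dots,\rho_h$. We write $\nu(\phi)=\int\phi\,d\nu$.

**Lemma S1.** *With $O(h\log(2h))$ queries, one can construct a finitely supported signed measure $\hat\nu$ on $[-6,6]$ of total mass one such that, for every fixed $1$-Lipschitz function $\phi$,*
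$$\mathbb E|\hat\nu(\phi)-\nu(\phi)|=O\big(\sqrt{\log(2h)/h}\big).$$
*With $\phi_t(\rho)=\tanh((t+\rho)/2)$, the same bound holds for $\mathbb E\sup_{t\in\mathbb R}|\hat\nu(\phi_t)-\nu(\phi_t)|$.*

*Proof.* For an index $i$ and a level $l$, query $(y_i,v)$ $2^l$ times under each distribution. Clip the winning frequencies under $P$ and $Q$ to $[\sigma(-4),\sigma(4)]$ and $[\sigma(-2),\sigma(2)]$, respectively. Let $\hat\rho_{i,l}\in[-6,6]$ be the difference of their images under $\sigma^{-1}$. Since $\sigma^{-1}$ is Lipschitz on these intervals,
$$\mathbb E(\hat\rho_{i,l}-\rho_i)^2=O(2^{-l}).$$

Let $L=\lceil\log_2h\rceil$, let $\delta_\rho$ denote a point mass, and let $I$ be uniform on $[h]$. Define $\hat\nu=\sum_{l=0}^L\hat\nu_l$ from independent terms:

- $\hat\nu_0$ is the average of $2^L$ independent copies of $\delta_{\hat\rho_{I,0}}$.
- For $l\ge1$, $\hat\nu_l$ is the average of $2^{L-l}$ independent copies of $\delta_{\hat\rho_{I,l}}-\delta_{\hat\rho_{I,l-1}}$, with the same $I$ in both point masses.

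Each level costs $O(2^L)$ queries, and each $\hat\nu_l(\phi)$ has variance $O(2^{-l}/2^{L-l})=O(2^{-L})$. The means telescope to $\mathbb E\phi(\hat\rho_{I,L})$, which is within $O(2^{-L/2})$ of $\nu(\phi)$. This proves the first bound.

For the second bound, put $\psi_u(\rho)=\max\{\rho-u,0\}$. Taylor's formula on $[-6,6]$ gives
$$\phi_t=\phi_t(-6)+\phi_t'(-6)\,\psi_{-6}+\int_{-6}^6\phi_t''(u)\,\psi_u\,du.$$
We have $|\phi_t'|,|\phi_t''|\le1$, and $\hat\nu-\nu$ has total mass zero. Hence
$$\sup_t|(\hat\nu-\nu)(\phi_t)|\le|(\hat\nu-\nu)(\psi_{-6})|+\int_{-6}^6|(\hat\nu-\nu)(\psi_u)|\,du.$$
Now apply the first bound to each $\psi_u$. ∎

### S5.2 The algorithm

> **Algorithm 3 (Distance estimation).** Let $n=\lceil C_1K\varepsilon^{-2}\ln^2(K/\varepsilon)\rceil$ for a large constant $C_1$.
>
> 1. Draw $n$ labeled samples. Run $\mathsf{Cluster}$ under $P$, and then run $\mathsf{Cluster}$ under $Q$ inside each resulting cluster, with error $n^{-3}$ per call. Call the final clusters *cells*.
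> 2. For a cell $C$, let $n_C$ be its size and $\bar s_C$ its average label. If $|\bar s_C|=1$, set $\widehat F_C=1$.
> 3. Otherwise, construct two independent measures $\hat\nu_C$ and $\hat\nu_C'$ as in Lemma S1, taking $v$ to be the pivot of the cell. Let $\hat t$ be the smallest solution of $\hat\nu_C(\phi_t)=\bar s_C$, and set $\widehat F_C=\hat\nu_C'(|\phi_{\hat t}|)$.
> 4. Output $n^{-1}\sum_Cn_C\widehat F_C$.

The solution in Step 3 exists because $t\mapsto\hat\nu_C(\phi_t)$ is continuous with limits $-1$ and $1$. Step 1 uses $O(n\log^2n)$ queries and Step 3 uses $O(n\log n)$. This gives the query bound.

### S5.3 Error analysis

Let $F_C$ and $\bar d_C$ be the averages of $|d|$ and $d$ over the cell $C$. The quantity
$$n^{-1}\sum_Cn_CF_C=n^{-1}\sum_i|d(x_i)|$$
is within $10/\sqrt n$ of $\mathrm{TV}(P,Q)$ with probability at least $0.99$. It remains to bound $\sum_Cn_C|\widehat F_C-F_C|$.

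With probability at least $0.98$, all calls in Step 1 are correct and all samples satisfy $M(x_i)\ge1/(100Nn)$. Condition on points and cells with these properties. The labels are then independent with means $d(x_i)$. By Lemma 1, each member of a cell is $4$-close to the cell's pivot $v$ under $P$, and $2$-close to it under $Q$. Call the cell *central* if $|f(v)|\le2\ln n+12$.

**Non-central cells.** In such a cell, $f$ has constant sign and $|f|\ge2\ln n+6$, where infinite values are allowed. Each label differs from that sign with probability at most $e^{-6}n^{-2}$. So with probability at least $0.99$, every non-central cell has $\widehat F_C=1$. Since $1-|d|\le2e^{-|f|}$, these cells then contribute at most $1$ to the sum.

**The number of central cells.** The pivot $v$ of a central cell satisfies
$$\ln P(v)\ge\ln M(v)-|f(v)|\ge-O(\log(Nn)).$$
The first-stage pivots are $1$-separated in $\ln P$, so only $O(\log(Nn))$ first-stage clusters contain a central cell.

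Within one such cluster, with pivot $u$, the pivots of central cells are $1$-separated in $\ln Q$ and satisfy $|\ln Q(v)-\ln P(u)|\le2\ln n+14$. Hence there are $r=O(\log(Nn)\log n)$ central cells in total.

**The error in a central cell.** If $|\bar s_C|=1$, then
$$0\le\widehat F_C-F_C\le|\bar s_C|-|\bar d_C|\le|\bar s_C-\bar d_C|.$$

Otherwise, let $\nu_C$ be the measure $\nu$ of Section S5.1 for this cell, and let $t_*=f(v)$. Then $\nu_C(\phi_{t_*})=\bar d_C$ and $\nu_C(|\phi_{t_*}|)=F_C$. Since $\phi_t(\rho)$ is increasing in $t$, the difference $\phi_{\hat t}-\phi_{t_*}$ has constant sign. Therefore
$$\big|\nu_C(|\phi_{\hat t}|)-F_C\big|\le\big|\nu_C(\phi_{\hat t})-\bar d_C\big|\le\sup_t\big|(\hat\nu_C-\nu_C)(\phi_t)\big|+|\bar s_C-\bar d_C|.$$

The function $|\phi_{\hat t}|$ is $1$-Lipschitz and independent of $\hat\nu'_C$, so Lemma S1 also bounds the expectation of $\big|\widehat F_C-\nu_C(|\phi_{\hat t}|)\big|$. Finally, $\mathbb E|\bar s_C-\bar d_C|\le n_C^{-1/2}$. Combining the two cases,
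$$\mathbb E|\widehat F_C-F_C|=O\big(\sqrt{\log n/n_C}\big).$$

**Conclusion.** By the Cauchy–Schwarz inequality, the expected contribution of the central cells to the sum is
$$O\Big(\sum_{C\text{ central}}\sqrt{n_C\log n}\Big)=O\big(\sqrt{nr\log n}\big).$$
By Markov's inequality and a union bound, with probability at least $0.9$ the output is within
$$O\left(\log n\,\sqrt{\frac{\log(Nn)}{n}}\right)$$
of $\mathrm{TV}(P,Q)$. This is at most $\varepsilon$ when $C_1$ is large enough. ∎
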